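# Phase transitions of the integrative group lasso under Gaussian designs

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- Null markers can evade the integrative penalty by becoming large together.
- Under Gaussian designs, the threshold for this event has exponent $J/(J+1)$, where $J$ is the group size.
- For standard Gaussian designs, integrative and adaptive weights change rank twice as markers are added.

**ABSTRACT**

The integrative group lasso has a penalty that returns to zero at infinity. Its global minimizer is studied with $n$ subjects, $P$ Gaussian markers whose covariance eigenvalues are bounded away from zero and infinity, Gaussian errors, and fixed numbers of true markers and of spline functions, the latter denoted by $J$. Both $P$ and $n-P$ diverge. The tuning parameters act through $t=\sqrt n\,\sigma\log(\lambda/\sqrt n)$, whose critical order is shown to be
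$$\sqrt{\log P}+\{n/(n-P)\}^{J/(J+1)}.$$
Below this order, null markers are selected whatever the signal. Above it, the oracle property holds under a minimum signal condition and mild tuning conditions. Under the same conditions, almost every marker is selected when $t$ is far above the first term and far below the second. For standard Gaussian markers, the exact threshold of the adaptive group lasso with least squares weights is also derived. If $J\ge2$, the integrative threshold is the lower one only in a window that opens at $P/n=3/4$ and closes when $n/(n-P)$ has order $(\log n)^{(J+1)/(J-1)}$. The proofs rest on matching bounds for approximate null vectors of an almost square Gaussian matrix.

*Keywords:* Adaptive group lasso; Integrative group lasso; Global minimizer; Oracle property; Random matrix; Varying-coefficient regression

## 1. Introduction

Pan and Zhao (2016) select markers with time-varying effects by expanding each effect in $J$ B-splines and applying a group lasso with weight $w(z)=\exp(-\|z\|_\infty/\sigma)$. Their adaptive version, following Zou (2006), evaluates the weight at a first-stage estimate such as least squares. Their integrative version evaluates it at the unknown parameter. The resulting penalty $\lambda w(z)\|z\|$ rises, peaks and decays to zero, so a null marker can avoid it by being zero or by being large. Many null markers can take the second route together, with effects that nearly cancel in the fitted values. We ask when this happens at the global minimum, and whether the integrative version still has an advantage over the adaptive one.

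We answer both questions for Gaussian designs with well-conditioned covariance and a fixed number of true markers. There are two modes of false selection. The familiar one involves a single marker and occurs at the scale $\sqrt{\log P}$. The other is collective and occurs at the scale $\{n/(n-P)\}^{J/(J+1)}$. The least squares first stage, in contrast, brings in the factor $\{n/(n-P)\}^{1/2}$. For $J\ge2$, the collective mode therefore makes the integrative version the weaker one when $P$ is close enough to $n$.

The theory of Pan and Zhao (2016) has $P$ fixed. So does that of Boss et al. (2020), who extend the integrative weights to interactions and leave diverging dimension aside. High-dimensional results for the adaptive group lasso, such as Wei and Huang (2010), concern convex criteria. Zhang and Zhang (2012) analyze global minimizers of nonconvex criteria, but assume a nondecreasing penalty. Gao et al. (2023) force nonzero coefficients to be large, but also restrict the model size, which excludes the collective mode. All-or-nothing transitions are known for binary coefficients of known sparsity (Gamarnik and Zadik, 2022), by a different mechanism.

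Our random matrix problem is to minimize a quadratic form over matrices whose rows all have norm at least one. Worst-case bounds for such problems, obtained by Gaussian rounding, are due to Luo et al. (2007) and So et al. (2008), and the first step of our construction borrows that idea. The second step is a perceptron feasibility problem, treated by Gordon's inequality as in Stojnic (2013). Our lower bound shows that spread-out approximate null vectors must have many small nonzero entries. This points in the opposite direction to the no-gaps delocalization of Rudelson and Vershynin (2016). We know of no earlier determination of the order of this minimum.

Section 2 fixes the model, and Section 3 states the random matrix result. Section 4 gives the selection thresholds, which are compared in Section 5. Section 6 concludes, and Appendix A contains the proofs.

## 2. Weighted group lasso with a growing number of markers

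The $n\times T$ outcome matrix follows
$$Y=(\mathbf 1\theta_0'+X\Theta^*)B+E .$$
Here $B$ is the $J\times T$ matrix of basis function values, $X$ is the $n\times P$ marker matrix, and $\Theta^*$ has rows $\theta_p^*\in\mathbb R^J$. The intercept is not penalized. Let $\mathcal P=\{p:\theta^*_p\ne0\}$ and $d=n-P$. Markers outside $\mathcal P$ are called null. Our standing assumption is the following.

**(A)** The rows of $X$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The entries of $E$ are i.i.d. $N(0,1)$ and independent of $X$. The quantities $\kappa$, $s=|\mathcal P|$ and $B$ are fixed, and $B$ has rank $J$. As $n\to\infty$, we have $P\to\infty$, $d\to\infty$ and $\lambda/\sqrt n\to\infty$.

The coefficients $\Theta^*$ and the tuning parameters may depend on $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and "w.h.p." for "with probability tending to one". Put $R=BB'$ and $v=\max_j(R^{-1})_{jj}$.

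To remove the intercept, multiply $Y$ on the left by an $(n-1)\times n$ matrix with orthonormal rows orthogonal to $\mathbf 1$, and on the right by $B'R^{-1/2}$. This gives
$$Y_1=Z\Theta^*R^{1/2}+W,\qquad Z=Z_0\Sigma^{1/2},$$
where $Z_0$ and $W$ are independent standard Gaussian matrices of sizes $(n-1)\times P$ and $(n-1)\times J$. Up to an additive constant, the integrative criterion is
$$Q(\Theta)=\|Y_1-Z\Theta R^{1/2}\|^2+\sum_{p=1}^P\rho(\theta_p),\qquad \rho(z)=\lambda w(z)\|z\|. \tag{1}$$
The adaptive criterion replaces $w(\theta_p)$ by $w(\hat\theta_p^{LS})$, where $\hat\Theta^{LS}$ is the least squares estimator based on all markers.

We reparametrize the tuning by
$$\Lambda=\lambda/\sqrt n,\qquad \tau=\sigma\log\Lambda,\qquad t=\sqrt n\,\tau ,$$
so that
$$\lambda w(z)=\sqrt n\,\Lambda^{1-\|z\|_\infty/\tau}. \tag{2}$$
The penalty level thus crosses the noise level $\sqrt n$ at $\|z\|_\infty=\tau$.

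Let $\hat\Theta^o$ be the least squares estimator that uses only the markers in $\mathcal P$. A criterion has the *oracle property* if w.h.p. all its minimizers $\hat\Theta$ select exactly $\mathcal P$, and $\sqrt n\|\hat\Theta-\hat\Theta^o\|\to0$ in probability, uniformly over the minimizers.

**Remark 2.1.** For $P<n$, the function $Q$ is almost surely coercive and has a minimizer. For $P\ge n$ it almost surely has none. Indeed, $Z$ then has full row rank and its kernel contains a vector with no zero entry. Moving an exact fit to infinity along this vector sends $Q$ to zero, whereas $Q=0$ would force $\Theta=0$ and $Y_1=0$.

## 3. Approximate null vectors of the design

Define
$$M=(n/d)^{1/(J+1)},\qquad r=dM=nM^{-J}=n^{1/(J+1)}d^{J/(J+1)} .$$

**Theorem 3.1.** *Assume (A).*

1. *For each $\delta\in(0,1)$ there is $c=c(\delta,J,\kappa)>0$ such that w.h.p. every $\Theta\in\mathbb R^{P\times J}$ with $\|Z\Theta\|\le cr$ and $\|\Theta\|\ge\delta\sqrt n$ has at least $r/2$ rows with $1\le\|\theta_p\|\le5$.*
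2. *Suppose $d=o(n)$. There is $K=K(J,\kappa)$ such that, for any deterministic sequence $\Theta^0$, w.h.p. some $\Theta$ satisfies*
$$\|Z(\Theta-\Theta^0)\|\le Kr,\qquad \min_p\|\theta_p\|_\infty\ge1,\qquad \sum_pe^{-\|\theta_p\|_\infty}\le Kr .$$

If all rows of $\Theta$ have norm at least one, then no row of $6\Theta$ has norm in $[1,5]$. Hence, when $d=o(n)$, the two parts give w.h.p.
$$\min\{\|Z\Theta\|:\|\theta_p\|\ge1\text{ for all }p\}\asymp n^{1/(J+1)}d^{J/(J+1)} .$$

The exponent has a simple interpretation. Use the $J$ least singular directions of $Z$ to form a matrix whose typical row has size $x$. Then $\|Z\Theta\|$ has order $dx$, and about $nx^{-J}$ rows fall near the origin. Pushing $k$ such rows outward costs order $k$. The two costs balance at $x=M$, and part 1 shows that no other construction has a smaller order.

## 4. Asymptotic properties

The relevant critical values are
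$$t_1=\sqrt{8v\log P},\qquad t_2=(n/d)^{J/(J+1)},\qquad t_A=\sqrt{2v(n/d)\log P}.$$
Fix $\epsilon\in(0,1)$. Some statements use the following condition.

**(S)** The parameter $\sigma$ is bounded, $\log\Lambda/\log\log P\to\infty$, and $\|\theta_p^*\|_\infty\ge(1+\epsilon)\tau$ for all $p\in\mathcal P$.

The requirement on $\Lambda$ holds, for example, if $\lambda=n^a$ with $a>1/2$.

**Theorem 4.1.** *Assume (A). There are positive constants $c=c(B,\kappa)$ and $C=C(B,\kappa,\epsilon)$ for which the integrative criterion (1) has the following properties.*

1. *If (S) holds, $t\ge(1+\epsilon)\kappa^{3/2}t_1$ and $t\ge Ct_2$, then it has the oracle property.*
2. *If $t\le(1-\epsilon)\kappa^{-3/2}t_1$ or $t\le ct_2$, then w.h.p. every minimizer selects a null marker, whatever the values of the nonzero coefficients.*
3. *If (S) holds and $(1+\epsilon)\kappa^{3/2}t_1\le t\le ct_2$, then for each $\beta<1$, w.h.p. every minimizer selects more than $\beta n$ markers.*

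For $\Sigma=I$ and $t_2=o(t_1)$, the threshold is exactly $t_1$. When $t_2$ dominates, the estimator passes from selecting almost every marker to selecting no null marker within a constant factor of $t$. A cap on the model size removes this transition.

**Corollary 4.2.** *Assume (A), (S) and $t\ge(1+\epsilon)\kappa^{3/2}t_1$. For any fixed $\beta\in(0,1)$, the criterion (1) restricted to matrices with at most $\beta n$ nonzero rows has the oracle property.*

**Theorem 4.3.** *Assume (A), and consider the adaptive criterion with least squares weights.*

1. *If (S) holds and $t\ge(1+\epsilon)\kappa^{1/2}t_A$, then it has the oracle property.*
2. *If $\Sigma=I$ and $t\le(1-\epsilon)t_A$, then w.h.p. its minimizer selects a null marker, whatever the values of the nonzero coefficients.*

**Remark 4.1.** The level $\tau$ in (S) cannot be lowered. Suppose that $t\to\infty$, that $\|\theta_p^*\|_\infty=(1-\epsilon)\tau$ for some $p$, and that the oracle property holds. Along the ray through $\hat\theta_p$, the derivative of the squared error is $o_P(\sqrt n)$. The derivative of $\rho$ is $\lambda w(\hat\theta_p)(1-\|\hat\theta_p\|_\infty/\sigma)$, whose modulus exceeds $\sqrt n\Lambda^{\epsilon/2}$ by (2). This contradicts stationarity. The same argument applies to the adaptive criterion when $\tau\sqrt d\to\infty$. A lower critical value of $t$ therefore means that weaker signals can be estimated with oracle accuracy.

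**Remark 4.2.** Pan and Zhao (2016) state sparsistency of the integrative estimator for fixed $P$ when $\Lambda\to\infty$, $\lambda=o(n)$ and $\sigma\to0$. The argument they outline constructs a point satisfying an optimality condition. For the global minimizer, a lower bound on $\sigma$ is needed. Appendix A.4 shows that for fixed $P>s$ and bounded $t$, a null marker is selected with probability bounded away from zero. An example is $\lambda=n^{3/4}$, $\sigma=1/n$.

## 5. Comparison of the adaptive and integrative weights

Let $\Sigma=I$ and $J\ge2$. Cubic B-splines have $J\ge4$. Since
$$t_1/t_A=2\sqrt{d/n},\qquad t_2/t_A\asymp (n/d)^{(J-1)/(2J+2)}(\log P)^{-1/2},$$
Theorems 4.1 and 4.3 give Table 1.

**Table 1.** Critical values of $t$ for standard Gaussian markers.

| Regime | Integrative divided by adaptive | Lower threshold |
|---|---|---|
| $P/n\to\gamma<3/4$ | tends to $2\sqrt{1-\gamma}$ | Adaptive |
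| $P/n\to\gamma\in(3/4,1)$ | tends to $2\sqrt{1-\gamma}$ | Integrative |
| $1\ll n/d\ll(\log n)^{(J+1)/(J-1)}$ | tends to $0$ | Integrative |
| $n/d\gg(\log n)^{(J+1)/(J-1)}$ | tends to $\infty$ | Adaptive |

The last regime is caused by the groups. For $J=1$, the ratio $t_2/t_A$ always tends to zero.

The separation persists for signals of constant size. Let the nonzero rows of $\Theta^*$ be fixed, and let $d=\lfloor n^a\rfloor$ with $0<a<(J-1)/(2J)$. Any tuning with $\lambda=o(n)$ and $\sigma\to0$ has $t=o(\sqrt n\log n)=o(t_2)$. Thus, for every tuning sequence satisfying the conditions in Remark 4.2, the integrative minimizer selects null markers w.h.p. The adaptive criterion with $\lambda=n^{3/4}$ and $\sigma=n^{-a/4}$ has the oracle property.

## 6. Conclusion

For Gaussian designs and a fixed number of true markers, we have determined the critical order of tuning for the integrative group lasso whenever $P$ and $n-P$ both diverge. Dispensing with a least squares first stage helps when that stage is moderately unstable. When $P$ is very close to $n$, the decay of the penalty costs more than the first stage does. In the regime of Theorem 4.1(3), a search over starting values that reaches the global minimum returns almost every marker. Corollary 4.2 gives a simple safeguard.

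Our results concern global minimizers, and do not describe the local solution reached by a particular algorithm. The comparison concerns least squares weights only. The constant in the collective threshold and the extension to discrete genotypes remain open.

## Appendix A. Proofs

The letter $K$ denotes positive constants that may change from line to line. They depend only on $B$ and $\kappa$, in A.2 also on $\delta$, and in A.6 also on $s$. They never depend on the small constant $c$. Further dependence is shown by a subscript.

### A.1. Gaussian tools

Let $G$ be a $k\times l$ standard Gaussian matrix.

**(G1)** For $x>0$, its operator norm exceeds $\sqrt k+\sqrt l+x$ with probability at most $e^{-x^2/2}$. If $k\ge l$, its least singular value is below $\sqrt k-\sqrt l-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(G2)** If $k\ge l\ge2$, its least singular value is at most $x(k-l+1)/\sqrt k$ with probability at most $(ex)^{k-l+1}$ (Chen and Dongarra, 2005; Halko et al., 2011, Proposition 10.4).

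**(G3)** If $k=l$, its $i$th smallest singular value exceeds $C_0i/\sqrt k$ with probability at most $e^{-i/C_0}$, for an absolute constant $C_0$ (Szarek, 1991; Wei, 2017, Theorem 1.6).

**(G4)** For a compact $\mathcal X\subset\mathbb R^k$ and a continuous $\psi$,
$$\mathbb P\Big[\min_{x\in\mathcal X}\{\|G'x\|+\psi(x)\}<0\Big]\le2\,\mathbb P\Big[\min_{x\in\mathcal X}\{\|x\|\|g\|+x'g^*+\psi(x)\}\le0\Big],$$
where $g\in\mathbb R^l$ and $g^*\in\mathbb R^k$ are independent standard normal vectors (Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3).

Let $\nu_1\le\dots\le\nu_P$ be the singular values of $Z_0$. By interlacing, $\nu_i$ is at least the least singular value of the first $P-i+1$ columns. Thus (G2) with $x=1/6$ and a union bound give w.h.p.
$$\nu_i\ge\frac{d+i-1}{6\sqrt n}\qquad(1\le i<P). \tag{3}$$
Completing $Z_0$ to a square Gaussian matrix and using (G3) gives $\nu_i\le K(d+i)/\sqrt n$ w.h.p., for any given sequence of indices $i$.

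The matrix of right singular vectors of $Z_0$, taken with random signs, is Haar distributed. Multiply it by an independent copy of the triangular factor in the QR decomposition of a square Gaussian matrix. The result is a standard Gaussian $P\times P$ matrix $G^0$. Its first $i$ columns, denoted by $G^0_{[i]}$, span the right singular space $E_i$ belonging to $\nu_1,\dots,\nu_i$.

From now on, $G=\Sigma^{-1/2}G^0$. Its columns are i.i.d. $N(0,\Sigma^{-1})$, and $ZG=Z_0G^0$. By (G1), for any given sequence $i$, w.h.p.
$$\|ZG_{[i]}\|_{op}\le\nu_i\|G^0\|_{op}\le K(d+i). \tag{4}$$

Finally, a matrix $\Gamma$ with i.i.d. $N(0,\Sigma^{-1})$ columns can be represented as
$$\Gamma=\Gamma^{(1)}+\Gamma^{(2)}. \tag{5}$$
The terms are independent, $\Gamma^{(1)}$ has i.i.d. $N(0,1/\kappa)$ entries, and $\Gamma^{(2)}$ has i.i.d. $N(0,\Sigma^{-1}-I/\kappa)$ columns.

### A.2. Proof of Theorem 3.1(1)

*Step 1: coordinates.* Put $q=\lfloor P/4\rfloor$ and $\delta_1=\delta/\sqrt\kappa$. Work on the event that (3) holds and the singular values of $G^0_{[q]}$ lie in $[\sqrt P/3,2\sqrt P]$.

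Let $\Theta$ be as in the statement and put $\Phi=\Sigma^{1/2}\Theta$. Then
$$\delta_1\sqrt n\le\|\Phi\|\le cr/\nu_1\le6cM\sqrt n .$$
For small $c$, no such $\Theta$ exists unless $M\ge2$. We may therefore assume $P\ge n/2$, so that the singular values of $G^0_{[q]}$ lie in $[\sqrt n/5,2\sqrt n]$.

By (3), the component of $\Phi$ orthogonal to $E_i$ has norm at most $6cr\sqrt n/(d+i)$ for $0\le i\le q$. Write $\Phi=G^0_{[q]}A+F$, with $F$ orthogonal to $E_q$. Let $A_{>i}$ consist of the rows of $A$ after the $i$th. The same component has norm at least $\sqrt n\|A_{>i}\|/5$. Since $d+q\ge n/8$ and $r\le n$, we obtain
$$\Theta=G_{[q]}A+\Sigma^{-1/2}F,\qquad \|F\|\le48c\sqrt r,\qquad \|A_{>i}\|\le\frac{30cr}{d+i}. \tag{6}$$

*Step 2: a net.* Put $k=\lceil r\rceil$, $m=\lceil r/(16J)\rceil$ and $\eta=960Jc$. For large $n$ we have $J\le m\le q$, and $60cr/m\le\eta$. Let $\bar A$ consist of the first $m$ rows $a_1,\dots,a_m$ of $A$. By (6),
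$$\sum_{i\le m}i^4\|a_i\|^2\le4\sum_{l\le m}l^3\|A_{>l-1}\|^2\le(60crm)^2 .$$
Also $\|\bar A\|\le30cM$, and $\|\bar A\|\ge\delta_1/2-24c-\eta/2\ge\delta_1/4$ for small $c$. Hence $\bar A$ belongs to the deterministic set
$$\mathcal H=\Big\{\bar A\in\mathbb R^{m\times J}:\ \sum_{i\le m}(i/m)^4\|a_i\|^2\le\eta^2,\ \ \delta_1/4\le\|\bar A\|\le30cM\Big\}.$$

Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal H$. The ellipsoid in the definition of $\mathcal H$ contains the ball of radius $\eta$. A comparison of volumes therefore gives
$$|\mathcal N|\le\prod_{i\le m}(3m^2/i^2)^J\le(3e^2)^{mJ}\le e^{r/4+4J}. \tag{7}$$

*Step 3: one point of the net.* Fix $A^0\in\mathcal N$, with singular values $\mu_1\ge\dots\ge\mu_J$ and $m\times J$ matrix $L$ of left singular vectors. Then $\delta_1/(4\sqrt J)\le\mu_1\le30cM$. Put $\Gamma=G_{[m]}L$. Call row $p$ *good* if
$$2\le\mu_1\Gamma_{p1}\le3,\qquad \mu_1|\Gamma_{pj}|\le1/J\quad(j\ge2).$$
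For a good row, the corresponding row of $G_{[m]}A^0$ has norm in $[2,4]$. The displayed conditions define a box of volume at least $(cM)^{-J}/K$ inside a ball of radius $K$.

Apply (5). By (G1), $\|\Gamma^{(2)}\|^2\le KP$ except with probability $e^{-n}$. Then at least $P/2$ rows of $\Gamma^{(2)}$ have norm at most $K$. Given $\Gamma^{(2)}$, these rows are good independently, each with probability at least $(cM)^{-J}/K$. The expected number of good rows is thus at least $c^{-J}r/K$, which exceeds $8k$ for small $c$. By Chernoff's bound, there are at least $k$ good rows except with probability $2e^{-k}$. Let $\mathcal I$ be the first $k$ of them.

The set $\mathcal I$ is determined by $\Gamma$. The matrix $\Gamma$ is independent of $G_{[m]}(I-LL')$ and of all later columns of $G$. Condition on $\Gamma$ and apply (G1) to the rows in $\mathcal I$. We obtain the following bounds.

- The submatrix of $G$ with rows $\mathcal I$ and columns $1,\dots,m$ has operator norm at most $K\sqrt k$, except with probability $e^{-2k}$. Here the part along $L$ is bounded because the rows are good.
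- For each $l\ge0$, the submatrix with rows $\mathcal I$ and columns in $(2^lm,2^{l+1}m]\cap[1,q]$ has operator norm at most $4\sqrt{\kappa2^lk}$, except with probability $\exp(-2^{l+1}k)$.

The total failure probability is at most $5e^{-k}$. By (7), w.h.p. these statements hold for all $A^0\in\mathcal N$ simultaneously.

*Step 4: conclusion.* Choose $A^0\in\mathcal N$ within distance $\eta$ of $\bar A$. By (6), $\|A_{>2^lm}\|\le\eta2^{-l}$. Hence
$$\|(\Theta-G_{[m]}A^0)_{\mathcal I}\|\le K\eta\sqrt k+K\sum_{l\ge0}\sqrt{2^lk}\,\eta2^{-l}+Kc\sqrt r\le Kc\sqrt k .$$
For small $c$ this is at most $\sqrt k/2$. At most $k/4$ rows of this difference can then have norm above one. At least $3k/4$ rows of $\Theta$ therefore have norm in $[1,5]$. ∎

### A.3. Proof of Theorem 3.1(2)

Put
$$\Theta^1=\Theta^0+MG_{[J]},\qquad h_p=\|\theta_p^1\|_\infty,\qquad H=\sum_pe^{-h_p/2}.$$
Apply (5) to $G_{[J]}$. Given $\Gamma^{(2)}$, the rows of $\Theta^1$ are independent, with densities bounded by $KM^{-J}$. The conditional mean and variance of $H$ are thus at most $KnM^{-J}=Kr$. Since $r\to\infty$, we have $H\le Kr$ w.h.p. Condition on such a $\Theta^1$.

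Let $D$ be the diagonal matrix whose $p$th entry is the sign of an entry of $\theta^1_p$ of largest modulus. Put $y_p=1-h_p/2$. Let $\tilde G$ consist of columns $J+1,\dots,J+m$ of $G$, where $m=\lceil K_1r\rceil=o(n)$ and $K_1$ is chosen below. We claim that w.h.p. there is a vector $b$ with
$$\|b\|\le1,\qquad D\tilde Gb\ge y\quad\text{coordinatewise}. \tag{8}$$

Write $D\tilde G=\Psi G_1$, where $\Psi=(D\Sigma^{-1}D)^{1/2}$ and $G_1$ is standard Gaussian. If (8) has no solution, a separating hyperplane gives a unit vector $u\ge0$ with $\|G_1'\Psi u\|<u'y$. Apply (G4) with $x=\Psi u$. Since $\|\Psi u\|\ge\kappa^{-1/2}$, the probability of this event is at most
$$2\,\mathbb P\{\|g\|\le\sqrt\kappa\,f(g^*)\},\qquad f(g^*)=\|(y-\Psi g^*)_+\|,$$
where $g\in\mathbb R^m$.

The inequality $x_+^2\le2e^x$ gives $\mathbb Ef^2\le KH\le Kr$. The function $f$ is $\sqrt\kappa$-Lipschitz, so its variance is at most $\kappa$. Therefore $f^2\le Kr$ w.h.p., while $\|g\|^2\ge m/2$ w.h.p. A sufficiently large $K_1=K_1(J,\kappa)$ proves the claim.

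Set $\Theta=\Theta^1+\tilde Gb\mathbf 1'$. By (8), $\|\theta_p\|_\infty\ge1+h_p/2$, which gives the last two assertions. By (4),
$$\|Z(\Theta-\Theta^0)\|\le KM(d+J)+K(d+J+m)\le Kr .\qquad∎$$

### A.4. Proof of Theorem 4.1(2)

Let $z_p$ be column $p$ of $Z$, let $\Pi$ project onto the columns indexed by $\mathcal P$, and put $W^o=(I-\Pi)W$. Choose $j$ with $(R^{-1})_{jj}=v$, and define the unit vector $a=R^{-1/2}e_j/\sqrt v$. We use the fact that, w.h.p.,
$$\|Z\|_{op}\le3\sqrt{\kappa n},\qquad \max_p\|z_p\|^2\le(1+o(1))\kappa n .$$
Passing to subsequences, it suffices to treat two cases.

*Case 1: $t\le(1-\epsilon)\kappa^{-3/2}t_1$, for some fixed $\epsilon\in(0,1)$.* Let $\tilde\Theta$ minimize $Q$ among matrices supported on $\mathcal P$, chosen as a measurable function of $(Z_{\mathcal P},W)$. It suffices to show that w.h.p. $\tilde\Theta$ is not a global minimizer.

Its residual $\tilde W$ satisfies $(I-\Pi)\tilde W=W^o$, so $\|\tilde Wa\|^2\ge(1-o_P(1))n$. Given $(Z_{\mathcal P},W)$, the variables $\zeta_p=z_p'\tilde Wa$, $p\notin\mathcal P$, are jointly normal with covariance at least $\|\tilde Wa\|^2I/\kappa$. They are therefore i.i.d. centered normal variables plus an independent shift. A shift can only decrease the normal probability of a symmetric interval. Hence, for some null $p$,
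$$|\zeta_p|\ge(1-o_P(1))\sqrt{2n\log P/\kappa}.$$

Replace row $p$ of $\tilde\Theta$ by $xR^{-1/2}a$, where $x$ has the sign of $\zeta_p$ and
$$|x|=(1-\epsilon/2)\kappa^{-3/2}\sqrt{8\log P/n}.$$
The $j$th entry of this row has modulus $|x|\sqrt v\ge(1+\epsilon/2)\tau$. By (2), the change in $Q$ is at most
$$|x|\big\{|x|\|z_p\|^2-2|\zeta_p|+K\sqrt n\Lambda^{-\epsilon/2}\big\}, \tag{9}$$
which is negative w.h.p.

If instead $P>s$ is fixed and $t$ is bounded, take $|x|=(1+2t/\sqrt v)/\sqrt n$. The bound (9) still holds. It is negative when $|\zeta_p|/\sqrt n$ exceeds a constant, an event whose probability is bounded away from zero. This proves the assertion in Remark 4.2.

*Case 2: $\kappa^{-3/2}t_1/2<t\le ct_2$.* Here $d=o(n)$ and $tr\le cn$. Put
$$\eta=1/(9\kappa^2),\qquad D=\eta Z'WR^{-1/2}/n .$$
Given $W$, the entries of $D$ are centered normal with variances at most $(1+o_P(1))\eta^2\kappa v/n$. Thus w.h.p. all of them have modulus at most $\tau$. We also have $\|Z'W\|^2\ge(1-o_P(1))nPJ/\kappa$. Expanding the square and using the bound on $\|Z\|_{op}$ gives w.h.p.
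$$\|W-ZDR^{1/2}\|^2\le\|W\|^2-\eta\|Z'W\|^2/n\le\|W\|^2-n/(10\kappa^3).$$

Let $V$ be the matrix given by Theorem 3.1(2) for $\Theta^0=\Theta^*/(4\tau)$, and put $\Theta=4\tau V+D$. The residual of $\Theta$ differs from $W-ZDR^{1/2}$ by at most $K\tau r\le Kc\sqrt n$ in norm.

If $h\ge1$ is the maximum norm of row $p$ of $V$, then $(4h-1)\tau\le\|\theta_p\|_\infty\le5h\tau$. Once $\Lambda\ge e$, equation (2) gives
$$\rho(\theta_p)\le Kth\Lambda^{2-4h}\le Kte^{-h}.$$
The total penalty is therefore at most $Ktr\le Kcn$. For small $c$, we conclude that
$$Q(\Theta)\le\|W\|^2-n/(20\kappa^3).$$
Every matrix supported on $\mathcal P$ has $Q\ge\|W^o\|^2=\|W\|^2-O_P(1)$, so none of them is a minimizer. ∎

### A.5. Proofs of Theorem 4.1(1), Theorem 4.1(3) and Corollary 4.2

Assume (S) and $t\ge(1+\epsilon)\kappa^{3/2}t_1$. Note that $\Lambda^b/\sqrt{\log P}\to\infty$ for every $b>0$. All bounds below hold w.h.p., uniformly in $\Theta$.

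Put $\Delta=\Theta-\hat\Theta^o$ and $U=\Delta R^{1/2}$, with rows $\Delta_p$ and $u_p$. For null $p$, put $\xi_p=(W^o)'z_p$. Then
$$Q(\Theta)-Q(\hat\Theta^o)=\|ZU\|^2+\sum_{p\notin\mathcal P}\{\rho(\theta_p)-2\xi_p'u_p\}+\sum_{p\in\mathcal P}\{\rho(\theta_p)-\rho(\hat\theta_p^o)\}. \tag{10}$$
Given $(Z_{\mathcal P},W)$, each $\xi_p$ is centered normal with covariance at most $\kappa W'W$. Therefore
$$\max_{p\notin\mathcal P}\|\xi_p\|\le(1+o(1))\sqrt{2\kappa n\log P}. \tag{11}$$

Since $\hat\Theta^o-\Theta^*=O_P(n^{-1/2})$ and $t\to\infty$, we have $\|\hat\theta^o_p\|_\infty\ge(1+\epsilon/2)\tau$ on $\mathcal P$. It follows that
$$\ell:=\max_{p\in\mathcal P}\lambda w(\hat\theta^o_p)(1+\|\hat\theta_p^o\|/\sigma)=o(\sqrt n),$$
where $\ell=0$ if $s=0$. For $p\in\mathcal P$, the triangle inequality gives
$$\rho(\theta_p)\ge\rho(\hat\theta_p^o)\big(1-\|\Delta_p\|/\|\hat\theta^o_p\|\big)_+\big(1-\|\Delta_p\|/\sigma\big)_+\ge\rho(\hat\theta_p^o)-\ell\|\Delta_p\|. \tag{12}$$

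Call $\Theta$ a *candidate* if $Q(\Theta)\le Q(\hat\Theta^o)$ and setting any one row to zero does not lower $Q$. All minimizers, with or without the cap, are candidates. Because $\rho(\hat\theta_p^o)\le\sigma\ell$ and $\sigma$ is bounded, $Q(\hat\Theta^o)\le2Jn$. Every candidate thus satisfies
$$\|ZU\|\le K\sqrt n,\qquad\sum_p\rho(\theta_p)\le2Jn. \tag{13}$$

Fix $\alpha\in(0,1/4)$ with $(1-3\alpha)(1-\alpha)(1+\epsilon)>1$. A null row is *large* if $\|\theta_p\|_\infty>(1-\alpha)\tau$, and *small* otherwise.

**Lemma A.1.** *There is $\delta_0=\delta_0(\epsilon,\kappa)\in(0,1)$ such that w.h.p. every candidate with at most $\delta_0n$ large rows selects exactly $\mathcal P$ and has $\|\Delta\|=o(n^{-1/2})$.*

*Proof.* We first need a restricted eigenvalue bound of the type in Raskutti et al. (2010). For sufficiently small $b=b(\alpha)>0$, (G1) and a union bound give
$$\|Zx\|\ge(1-\alpha/4)\sqrt{n/\kappa}\,\|x\|$$
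for all $x$ with at most $\lceil bn\rceil$ nonzero entries. Removing the $\lceil bn\rceil$ largest entries of an arbitrary $x$ leaves a vector of norm at most $\|x\|_1/\sqrt{bn}$. Hence, for all $x$,
$$(1-\alpha/4)\sqrt{n/\kappa}\,\|x\|\le\|Zx\|+4\sqrt{\kappa/b}\,\|x\|_1 .$$
Square this inequality, apply it to the columns of $U$, and use Minkowski's inequality. For some $K_\alpha\ge1$, this gives
$$\|ZU\|^2\ge(1-\alpha)\frac n\kappa\|U\|^2-K_\alpha\Big(\sum_p\|u_p\|\Big)^2 .$$
Take $\delta_0=\alpha/(4\kappa K_\alpha)$, and let $L$ be the sum of $\|u_p\|$ over the small rows. There are at most $\delta_0n+s$ other rows, so for large $n$,
$$\|ZU\|^2\ge(1-2\alpha)\frac n\kappa\|U\|^2-2K_\alpha L^2. \tag{14}$$

By (2), the small rows carry a penalty of at least $\sqrt n\Lambda^\alpha L/K$. Then (13) gives $L=o(\sqrt n)$. By (11), this penalty is at least $2K_\alpha L^2+2L\max_p\|\xi_p\|$.

For a large row, the Cauchy–Schwarz inequality gives $\|u_p\|\ge\|\theta_p\|_\infty/\sqrt v$. Consequently,
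$$(1-3\alpha)\frac n\kappa\|u_p\|\ge(1-3\alpha)(1-\alpha)(1+\epsilon)\sqrt{8\kappa n\log P}\ge2\|\xi_p\| .$$
Inserting these bounds, (12) and (14) into (10) yields
$$0\ge\alpha\frac n\kappa\|U\|^2-\ell\sqrt s\,\|\Delta\| .$$
Thus $\|\Delta\|=o(n^{-1/2})=o(\tau)$, and the rows in $\mathcal P$ are nonzero.

Finally, setting a null row to zero changes the squared error by
$$2u_p'(W^o-ZU)'z_p+\|z_p\|^2\|u_p\|^2\le K\sqrt{n\log P}\,\|\theta_p\| .$$
It lowers the penalty by at least $\sqrt n\Lambda^{1/2}\|\theta_p\|$. Since $\Theta$ is a candidate, $\theta_p=0$. ∎

*Proof of Theorem 4.1(1).* Suppose a minimizer has more than $\delta_0n$ large rows. The matrix $10\Delta/\tau$ then has norm at least $\sqrt{\delta_0n}$. By (13) and $t\ge Ct_2=Cn/r$,
$$\|Z(10\Delta/\tau)\|\le Kn/t\le Kr/C .$$
For large $C$, Theorem 3.1(1) applies with $\delta=\sqrt{\delta_0}$. It gives at least $r/2-s$ null rows with $\tau/10\le\|\theta_p\|\le\tau/2$. By (2), each carries a penalty of at least $t\Lambda^{1/2}/10$. For large $n$ their total is at least $Cn\Lambda^{1/2}/30$, which contradicts (13). Lemma A.1 now gives the result. ∎

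*Proofs of Corollary 4.2 and Theorem 4.1(3).* Fix $\beta\in(0,1)$. The matrix $Z$ has at most $2^n$ submatrices with $\min(P,\lfloor\beta n\rfloor+s)$ columns. By (G2) with a sufficiently small $x$, w.h.p. all have least singular value at least $\sqrt n/K_\beta$.

By (13), a candidate with at most $\beta n$ nonzero rows therefore has $\|\Delta\|\le K_\beta$. It has at most $K_\beta/\tau^2=K_\beta n/t^2=o(n)$ large rows, so Lemma A.1 applies. This proves the corollary.

If also $t\le ct_2$, then Theorem 4.1(2) shows that w.h.p. no unrestricted minimizer selects exactly $\mathcal P$. Hence none has at most $\beta n$ nonzero rows. ∎

### A.6. Proof of Theorem 4.3

Column $j$ of $\hat\Theta^{LS}-\Theta^*$ has the law of
$$\{(R^{-1})_{jj}\}^{1/2}\,\Sigma^{-1/2}g/\chi_d, \tag{15}$$
where $g\sim N(0,I_P)$ is independent of the chi variable $\chi_d$. Indeed, for $\Sigma=I$ this column is spherically symmetric. Up to the factor $(R^{-1})_{jj}$, its squared norm has the law of $g'(Z_0'Z_0)^{-1}g$, which is that of $\|g\|^2/\chi_d^2$ (Muirhead, 1982, Theorem 3.2.12). Note that $\chi_d/\sqrt d\to1$ in probability.

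*Part 1.* By (15), w.h.p. every null row has $\|\hat\theta_p^{LS}\|_\infty\le(1-\epsilon/3)\tau$. Every row in $\mathcal P$ has $\|\hat\theta^{LS}_p\|_\infty\ge(1+\epsilon/2)\tau$, because its error is $O_P(d^{-1/2})=o_P(\tau)$. By (2), the penalty levels are at least $\sqrt n\Lambda^{\epsilon/3}$ on the null rows and $o(\sqrt n)$ on $\mathcal P$.

Let $\tilde\Theta$ minimize the adaptive criterion among matrices supported on $\mathcal P$. Comparison with $\hat\Theta^o$ gives
$$\|Z(\tilde\Theta-\hat\Theta^o)R^{1/2}\|^2\le o(\sqrt n)\|\tilde\Theta-\hat\Theta^o\|,$$
so $\|\tilde\Theta-\hat\Theta^o\|=o_P(n^{-1/2})$. By (11), the gradients of the squared error with respect to the null rows are uniformly $O_P(\sqrt{n\log P})$. These lie below the penalty levels. Thus $\tilde\Theta$ satisfies the optimality conditions of the full criterion, which is strictly convex.

*Part 2.* With $j$, $a$ and $\Pi$ as in A.4, put
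$$y=(I-\Pi)Wa,\qquad \tilde Z=(I-\Pi)Z_{\mathcal P^c},\qquad \zeta=\tilde Z'y,\qquad b=(\tilde Z'\tilde Z)^{-1}\zeta .$$
Then $\hat\theta^{LS}_{pj}=\sqrt v\,b_p$ for null $p$. Let $\mathcal I$ index the $s+1$ largest values of $|b_p|$. By (15), these values are all $(1+o_P(1))\sqrt{2\log P/d}$. Hence w.h.p. the penalty levels on $\mathcal I$ are at most $\sqrt n\Lambda^{-\epsilon}$.

Given $Z_{\mathcal P}$, the matrix $\Pi Z_{\mathcal P^c}$ is independent of $(\tilde Z,y)$. Since $\Pi Z_{\mathcal I}$ has rank $s$, it has a unit null vector $h\in\mathbb R^{s+1}$. Taken with a random sign, $h$ is uniform on the sphere and independent of $\zeta_{\mathcal I}$.

Suppose no null marker is selected, and let $\hat W$ be the residual. Then $\hat Wa-y$ lies in the range of $\Pi$. The optimality conditions on $\mathcal I$ give
$$|h'\zeta_{\mathcal I}|=|h'Z_{\mathcal I}'\hat Wa|\le K\sqrt n\Lambda^{-\epsilon}. \tag{16}$$
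To show that (16) has vanishing probability, it suffices to prove, for the index $p^*$ maximizing $|b_p|$, that
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P(|\zeta_{p^*}|\le\eta\sqrt n)=0. \tag{17}$$

The law of $(b,\zeta)$ is invariant under a common rotation. Condition on $b$, on $\|\zeta\|$ and on the angle $\phi$ between $b$ and $\zeta$. Then
$$\zeta=\|\zeta\|\big(\cos\phi\;b/\|b\|+\sin\phi\;u\big),$$
with $u$ uniform on the unit sphere of $b^\perp$. Since $\|\zeta\|^2=(1+o_P(1))nP$,
$$\zeta_{p^*}/\sqrt n=(1+o_P(1))(x_1\cos\phi+x_2\sin\phi),\qquad x_1=\sqrt P\,b_{p^*}/\|b\|,\quad x_2=\sqrt P\,u_{p^*}.$$
Here $|x_1|\ge1$ and $x_1^2/P\to0$ in probability. The conditional law of $x_2$ therefore tends to $N(0,1)$.

Consider the event $|x_1\cos\phi+x_2\sin\phi|\le\eta$. If $|\sin\phi|>\sqrt\eta$, it confines $x_2$ to an interval of length at most $2\sqrt\eta$. Otherwise, for small $\eta$, it requires $|x_2|\ge1/(2\sqrt\eta)$. The limiting probabilities of both events tend to zero with $\eta$, uniformly in $\phi$ and $x_1$. This proves (17). ∎
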